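# Tight Bounds on Group-Targeted Random Traffic for Measuring Ranking-based Equal Opportunity across Comparable Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

When preference labels are missing, measuring the Ranking-based Equal Opportunity (REO) penalty requires showing users randomly chosen items. Dong et al. (2024) bound the required uniform random traffic by $O(K^2\epsilon^{-2}\log(K/\delta))$ for $K$ groups, error $\epsilon$ and failure probability $\delta$. We determine how far this can be reduced when the platform chooses which group to probe, in $r$ adaptive rounds. We assume that the default-traffic statistics are known and that the groups are comparable: their default engagement per unit of catalog agrees up to a constant factor, and their relevance rates are all of a known order $\rho$. For $\epsilon\le 1/20$ and $\delta\le 1/10$, the optimal number of probes is

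$$\Theta\Big(\frac{\ln(1/\delta)}{\rho\epsilon^2}\,\operatorname{Log}\kappa\cdot\operatorname{Log}^{(r)}\kappa\Big),\qquad \kappa=\min\Big\{\frac{K}{\ln(1/\delta)},\frac1\epsilon\Big\},$$

where $\operatorname{Log}x=\max\{1,\ln x\}$ and $\operatorname{Log}^{(r)}$ is its $r$-fold iterate. The bound is tight in $K,\epsilon,\delta,\rho$ and $r$ simultaneously. Targeting thus removes all polynomial dependence on $K$, while one logarithm survives any amount of adaptivity.

## 1 Introduction

Recommendation platforms are expected to treat groups of creators evenly. Ranking-based Equal Opportunity (REO) [18] makes this precise: an item that a user would like should have the same chance of being recommended, whichever group made it. The REO penalty is the coefficient of variation of these chances across groups.

Dong, Jin, Hu and Liu [2] show that recommendation logs do not identify this penalty, because unrecommended items have no labels. They supply labels through *random traffic*, drawn uniformly from the catalog, and bound its required size by $O(K^2\epsilon^{-2}\log(K/\delta))$, treating group proportions as constants. They argue for uniform sampling because importance weights are hard to track. They leave the optimal volume for future work.

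Volume matters because each random impression displaces a recommendation. Uniform sampling cannot avoid a polynomial cost in $K$: a standard argument gives a lower bound of order $\sqrt K/\epsilon^2$ (Appendix E). However, the platform knows each item's group. It can select a group, sample uniformly within it, and revise its choices as labels arrive, all without item-level weights. We ask how little traffic any such design can use. Since allocations are usually revised in batches, we also count rounds.

The question connects **multi-group fairness auditing** [13, 15] with **adaptive sampling of coins** [1, 11, 12]. Appendix A compares these works with ours and credits the techniques we borrow.

We make three contributions, all for known default statistics and comparable groups (Assumption 2.1).

1. We prove a lower bound for every group-targeted design. A given penalty can be spread over the groups at logarithmically many scales, and each scale must be paid for separately, even under full adaptivity.
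2. We match this bound for every number of rounds. In the regime of many groups and constant $\rho,\delta$, the optimal cost is $\epsilon^{-2}\log^2(1/\epsilon)$ with one round and $\epsilon^{-2}\log(1/\epsilon)$ with unlimited rounds.
3. We show that the same rate governs the difference of penalties in an A/B test.

## 2 Ranking-based Equal Opportunity with Targeted Random Traffic

For a uniformly random user-item pair, let $R$ be the recommendation decision, $Y$ the preference label and $S\in\{s_1,\dots,s_K\}$ the group. Put

$$w_k=\mathbb P(S=s_k),\qquad q_k=\mathbb P(Y=1,S=s_k\mid R=1),\qquad \theta_k=\mathbb P(Y=1\mid S=s_k),$$

and $a_k=q_k/w_k$. By Bayes' rule, the group utility $U_k=\mathbb P(R=1\mid Y=1,S=s_k)$ is proportional to $a_k/\theta_k$. The penalty is

$$\Delta_{\rm REO}=\frac{\operatorname{std}(U_1,\dots,U_K)}{\operatorname{mean}(U_1,\dots,U_K)},$$

with the variance normalized by $1/K$. The catalog gives $w_k$ and the default logs give $q_k$. Only the relevance rates $\theta_k$ require random traffic.

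**Assumption 2.1.** A constant $B\ge2$, a rate $0<\rho\le1/2$ and the positive numbers $a_k$ are known. They satisfy $\max_k a_k\le B\min_k a_k$ and $\rho\le\theta_k\le\min\{1,B\rho\}$ for all $k$.

A *probe* of group $k$ returns an independent Bernoulli$(\theta_k)$ label. An *$r$-round design* issues $r$ batches of probes, choosing each batch from its random seed and the earlier labels. The case $r=\infty$ allows arbitrary adaptivity. Uniform random traffic is a one-round design.

Let $n_r^*$ be the smallest $n$ with the following property. For every admissible $a$, some $r$-round design uses at most $n$ probes and, for every admissible $\theta$, estimates $\Delta_{\rm REO}$ within $\epsilon$ with probability at least $1-\delta$. We set $\operatorname{Log}x=\max\{1,\ln x\}$ and $\operatorname{Log}^{(\infty)}x=1$.

## 3 The Cost of Computing the REO Penalty

**Theorem 3.1.** *Under Assumption 2.1, let $K\ge2$, $0<\epsilon\le1/20$, $0<\delta\le1/10$ and $r\in\{1,2,\dots,\infty\}$. With $\kappa=\min\{K/\ln(1/\delta),\,1/\epsilon\}$,*

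$$n_r^*=\Theta\Big(\frac{\ln(1/\delta)}{\rho\epsilon^2}\operatorname{Log}\kappa\cdot\operatorname{Log}^{(r)}\kappa\Big).$$

*The implied constants depend only on $B$.*

The lower bound is proved in Appendix B and the upper bound in Appendices C and D.

### 3.1 Limits of Adaptive Probing

The obstacle is that systems with the same penalty can call for very different audits.

**Example 3.2.** Start from 10,000 groups of equal utility, and lower the utility of some of them.

| System | Affected groups | Utility loss | $\Delta_{\rm REO}$ | Groups to visit | Positive labels per visit |
|---|---|---|---|---|---|
| A | 1,600 | 2.5% | 0.009 | 6 | 1,600 |
| B | 100 | 10% | 0.010 | 100 | 100 |
| C | 16 | 25% | 0.010 | 625 | 16 |

The last two columns are orders of magnitude for meeting an affected group and for noticing its loss. Their product is about $10^4$ in every row, but the allocations have little overlap.

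An adaptive design might hope to serve all rows at once by following up on suspicious groups. The next lemma shows that this saves only a constant factor.

**Lemma 3.3 (informal).** *For each scale $t$ in a geometric sequence, consider the probability that a design examines a group in depth when that group's rate is $\rho(1+t)$. Weight this probability by $1/(\rho t^2)$. The sum over all scales is at most a constant times the expected traffic that the group receives in the fair system. With $r$ rounds, the bound is smaller by a factor $\operatorname{Log}^{(r)}\kappa$.*

The formal version is Lemma B.1. A correct design must examine affected groups in depth at each of $\Omega(\log\kappa)$ scales, which yields the lower bound. The bound already holds for distinguishing $\Delta_{\rm REO}=0$ from $\Delta_{\rm REO}>2\epsilon$.

### 3.2 Optimal Random Traffic

The matching design writes the variance of the utilities as an average of squared differences over pairs of groups. It splits this average by the size of the difference. Large differences are measured coarsely on many pairs, and small differences precisely on few.

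Earlier rounds screen out pairs whose difference has the wrong size. Screening errors would bias the estimate, so a rejected pair is retained with a small probability and reweighted. Each additional round replaces the factor $\operatorname{Log}^{(r)}\kappa$ by its logarithm. The fully adaptive rate is reached after $\log^*\kappa$ rounds.

### 3.3 Fairness Monitoring in A/B Tests

In an A/B test, control and treatment share the rates $\theta$ but have different default statistics $a^C$ and $a^T$. The treatment effect studied in [2] is $D_{\rm REO}=\Delta^T_{\rm REO}-\Delta^C_{\rm REO}$.

**Corollary 3.4.** *Theorem 3.1 also holds for estimating $D_{\rm REO}$, in the worst case over pairs $a^C,a^T$ that satisfy Assumption 2.1.*

The proof is in Appendix D.

## 4 Conclusion

For comparable groups and known default statistics, we have determined the group-targeted traffic needed to measure the REO penalty, up to a constant factor, for every number of rounds. The result is a worst-case rate. We have not optimized constants or run experiments. The sharp dependence on $B$, and the value of features that predict labels within a group, remain open.

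## Appendix A. Related Works

**Multi-group fairness auditing.** It is known that choosing groups can remove the dependence on their number. Monteiro Paes et al. [13] test a conditional value-at-risk criterion, at a fixed level, with $O(\epsilon^{-4})$ group-specific samples. Levi, Ron and Rubinfeld [14] test whether many distributions have similar means with a number of queries that depends only on $\epsilon$. We estimate the penalty at all its values and determine the rate up to constants. Yan and Zhang [15] study active audits that query a model from a known class.

**Adaptive sampling of coins.** Lee and Valiant [12] find the optimal adaptive cost of estimating the fraction of positive coins when the gap is given. They also prove a logarithmic penalty for non-adaptive designs, and they reduce an adaptive lower bound to individual coins, as we do. Jamieson, Haas and Recht [11] search for a heavy coin with unknown gap and frequency, with bounds that agree up to logarithmic factors. Wang et al. [17] estimate the mean, quantiles, trimmed mean and maximum of a population of arms. Iterated-logarithm round tradeoffs are known for noisy OR [5] and for selecting the most biased coins [1]. Lemma B.1 supplies the step that these results do not give us: costs add across unknown scales, and the round penalty multiplies the whole sum.

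**Borrowed techniques.** Our design combines Levin's work-investment strategy (see [4]), multilevel telescoping [3], sequential screening [7] and inverse-probability weighting [9]. Its analysis uses Hoeffding's representation of a U-statistic [8].

## Appendix B. The Lower Bound

In this appendix $c,C$ are absolute positive constants and $h=\ln(1/\delta)$. We write $\mathbb E[X;A]=\mathbb E[X\mathbf 1_A]$ and use two standard inequalities.

- **Bretagnolle–Huber** [10, Theorem 14.2]. For any event $A$, $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$.
- **Rosenthal** [6, Theorem 2.12]. For martingale differences $d_1,\dots,d_n$,
$$\mathbb E\Big(\sum_i d_i\Big)^4\le C\,\mathbb E\Big(\sum_i\mathbb E[d_i^2\mid\mathcal F_{i-1}]\Big)^2+C\sum_i\mathbb Ed_i^4 .$$

Take all $a_k$ equal. In the fair instance, with law $\mathbb P_0$, every rate is $\rho$. To *raise* a group by $t\in(0,1/2]$ is to set its rate to $\rho(1+t)$. This can be done by changing only unrecommended labels. If a fraction $f$ of the groups is raised, the utilities are proportional to $1$ and $1/(1+t)$, so

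$$\Delta_{\rm REO}\ge\tfrac23\,t\sqrt{f(1-f)}.\tag{1}$$

### B.1 One block at many scales

Partition the groups into blocks, with a common rate in each block. We may give each block an i.i.d. label sequence and answer every probe of that block with its next unused label.

Fix a block and a design with a finite budget. Let $\mathcal F_n$ be generated by the seed, all labels of the other blocks, and the first $n$ labels of this block. Let $N$ be the number of probes this block receives, and $N^j$ the number it has received after round $j$, with $N^0=0$. These are bounded stopping times, since the design can be simulated from $\mathcal F_n$ until it requests label $n+1$. Moreover, $N^j$ is $\mathcal F_{N^{j-1}}$-measurable.

For a scale $t$, let $\Lambda_n$ be the likelihood ratio of the first $n$ labels, raised against fair. Its factors are $1+t$ and $1-\rho t/(1-\rho)$. Under $\mathbb P_0$, each factor lies within $t$ of $1$, has mean $1$, and has variance

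$$v=\rho t^2/(1-\rho).$$

Hence $\Lambda_n$ and $\Lambda_n^2(1+v)^{-n}$ are martingales. We suppress the dependence of $\Lambda$ and $v$ on $t$.

**Lemma B.1 (formal version of Lemma 3.3).** *Let $\mathcal T\subset(0,1/2]$ be a finite set whose squares form a geometric progression of ratio $2$, and let $\kappa\ge e$. Every $r$-round design satisfies*

$$\sum_{t\in\mathcal T}\frac1v\,\mathbb E_0\big[1+\Lambda_N;\ vN>\tfrac14\ln\kappa\big]\le\frac{C\,\mathbb E_0N}{\operatorname{Log}^{(r)}\kappa}.$$

*Proof.* Summing a geometric series gives, for every $y>0$,

$$\sum_t v^{-1}\mathbb P_0(vN>y)\le 2\,\mathbb E_0N/y.\tag{2}$$

This handles the term $1$. It remains to handle $\Lambda_N$.

*Step 1: doubling the likelihood ratio.* Let $\sigma$ be the first $n$ with $\Lambda_n>2$, so that $\Lambda_\sigma\le3$. We claim that

$$\sum_t v^{-1}\mathbb P_0(\sigma\le N)\le C\,\mathbb E_0N.\tag{3}$$

Put $\tau=\min\{N,\sigma,\lfloor1/v\rfloor\}$. Up to time $\tau$, the increments of $\Lambda$ have conditional variance at most $4v$ and conditional fourth moment at most $16t^2v$. If $\sigma\le N$, then either $\Lambda_\tau>2$ or $vN>1$. Rosenthal's inequality gives

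$$\mathbb P_0(\sigma\le N)\le\mathbb E_0(\Lambda_\tau-1)^4+\mathbb P_0(vN>1)\le C\,\mathbb E_0\big[\min\{1,(vN)^2\}+t^2vN\big].$$

Divide by $v$ and sum over $t$. Since $\sum_t\min\{1/v,\,vN^2\}\le4N$ and $\sum_tt^2\le1/2$, we obtain (3).

*Step 2: unrestricted designs.* By optional stopping at $\sigma\wedge N$,

$$\mathbb E_0[\Lambda_N;\ vN>\tfrac14\ln\kappa]\le2\,\mathbb P_0(vN>\tfrac14\ln\kappa)+3\,\mathbb P_0(\sigma\le N).$$

With (2) and (3), this proves the lemma whenever $\operatorname{Log}^{(r)}\kappa=1$.

*Step 3: few rounds.* Otherwise, set $\lambda_0=0$ and $\lambda_j=\ln^{(r+1-j)}\kappa$ for $1\le j\le r$. Then $\lambda_1=\operatorname{Log}^{(r)}\kappa>1$, $\lambda_r=\ln\kappa$, and $\lambda_j=e^{\lambda_{j-1}}\ge2\lambda_{j-1}$ for $j\ge2$. The event $\{vN>\lambda_r/4\}$ is covered by the events

$$A_j=\{vN^{j-1}\le\lambda_{j-1}/4,\ \ vN^j>\lambda_j/4\},\qquad 1\le j\le r.$$

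Let $\tau_j=\min\{N^{j-1},\lfloor\lambda_{j-1}/(4v)\rfloor\}$. Since round $j$ is chosen before its labels arrive, $A_j\in\mathcal F_{\tau_j}$. Therefore $\mathbb E_0[\Lambda_N;A_j]=\mathbb E_0[\Lambda_{\tau_j};A_j]$.

For $j=1$ this equals $\mathbb P_0(A_1)$, which contributes at most $8\,\mathbb E_0N/\lambda_1$ to the sum by (2).

For $j\ge2$, optional stopping of $\Lambda_n^2(1+v)^{-n}$ gives

$$\mathbb E_0[\Lambda_{\tau_j}^2;\ \sigma\le\tau_j]\le9e^{\lambda_{j-1}/4}\,\mathbb P_0(\sigma\le N)=9\lambda_j^{1/4}\,\mathbb P_0(\sigma\le N).$$

Split according to whether $\sigma\le\tau_j$, and apply Cauchy–Schwarz:

$$\mathbb E_0[\Lambda_{\tau_j};A_j]\le2\,\mathbb P_0(A_j)+3\lambda_j^{1/8}\sqrt{\mathbb P_0(\sigma\le N)\,\mathbb P_0(A_j)}.$$

Divide by $v$ and sum over $t$. Use Cauchy–Schwarz again, together with (2), (3) and $A_j\subset\{vN>\lambda_j/4\}$. The result is at most

$$C\lambda_j^{-3/8}\,\mathbb E_0N=Ce^{-3\lambda_{j-1}/8}\,\mathbb E_0N\le C\,\mathbb E_0N/\lambda_{j-1}.$$

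Finally, $\sum_{j\ge2}1/\lambda_{j-1}\le2/\lambda_1$. ∎

### B.2 Every scale must be paid for

**Theorem B.2.** *In the setting of Theorem 3.1, take all $a_k$ equal. Suppose that an $r$-round design with a finite budget distinguishes the fair instance from every admissible instance with $\Delta_{\rm REO}>2\epsilon$, with error probability at most $\delta$. Then its expected number of probes under $\mathbb P_0$ is at least*

$$c\,h\rho^{-1}\epsilon^{-2}\operatorname{Log}\kappa\cdot\operatorname{Log}^{(r)}\kappa .$$

An $\epsilon$-accurate estimator gives such a test, so this proves the lower bound in Theorem 3.1.

*Proof.* Suppose that a random instance has $\Delta_{\rm REO}>2\epsilon$ with probability at least $1-\delta/4$. Let $\mathbb Q$ be the resulting law of the transcript, including the seed. The two testing errors sum to at most $9\delta/4$, so Bretagnolle–Huber and $\delta\le1/10$ give

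$$\mathrm{KL}(\mathbb P_0\|\mathbb Q)\ge\ln\frac{2}{9\delta}\ge\frac h3.\tag{4}$$

Let $\kappa_0$ be a sufficiently large absolute constant.

*Case $\kappa<\kappa_0$.* Raise $\lfloor K/2\rfloor$ groups by $t=7\epsilon$. Then $f(1-f)\ge2/9$, and (1) gives $\Delta_{\rm REO}>2\epsilon$. Each probe contributes at most $4\rho t^2$ to the divergence. The chain rule and (4) give the bound $ch/(\rho\epsilon^2)$, which suffices in this case.

*Case $\kappa\ge\kappa_0$.* Split the groups as evenly as possible into $b=\lfloor\kappa h\rfloor\le K$ blocks. Each block holds a fraction of the groups between $1/(2b)$ and $2/b$. Let

$$\mathcal A=\{2^m\cdot32/\kappa:\ m=0,1,\dots\}\cap(0,\kappa^{-3/4}],$$

so that $|\mathcal A|\ge c\ln\kappa$. For $\alpha\in\mathcal A$, put $t=10\epsilon/\sqrt\alpha$. Since $\epsilon\le1/\kappa$, we have $t^2\le4/\kappa\le1/4$. Raise each block by $t$ independently with probability $\alpha$, and call the transcript law $\mathbb Q_\alpha$.

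We have $\alpha b\ge24h$. By the Chernoff bound, the number of raised blocks lies in $[\alpha b/2,2\alpha b]$ except with probability $2e^{-3h}\le\delta/4$. On this event $f\in[\alpha/4,4\alpha]$, and (1) gives

$$\Delta_{\rm REO}\ge\tfrac23\,t\sqrt{\alpha/8}>2.35\,\epsilon.\tag{5}$$

So (4) applies to each $\mathbb Q_\alpha$.

Let $N_i$ be the probe count of block $i$ and $\Lambda^{(i)}$ its final likelihood ratio. The design's choices cancel in the likelihood ratio of the transcript. Averaging over the independently raised blocks gives

$$\frac{d\mathbb Q_\alpha}{d\mathbb P_0}=\prod_{i=1}^b\big(1+\alpha(\Lambda^{(i)}-1)\big).$$

Put $\psi(y)=y-\ln(1+y)$. Since $\mathbb E_0\Lambda^{(i)}=1$,

$$\mathrm{KL}(\mathbb P_0\|\mathbb Q_\alpha)=\sum_i\mathbb E_0\,\psi\big(\alpha(\Lambda^{(i)}-1)\big).$$

For $y\ge-1/2$ we have $\psi(y)\le\min\{y^2,|y|\}$. Stopping at $\min\{N_i,\lfloor\ln\kappa/(4v)\rfloor\}$ shows that

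$$\mathbb E_0\big[(\Lambda^{(i)}-1)^2;\ vN_i\le\tfrac14\ln\kappa\big]\le\kappa^{1/4}.$$

Use the quadratic bound on this event and the linear bound on its complement:

$$\frac h3\le b\alpha^2\kappa^{1/4}+\alpha\sum_i\mathbb E_0\big[1+\Lambda^{(i)};\ vN_i>\tfrac14\ln\kappa\big].$$

The first term on the right is at most $h\kappa^{-1/4}\le h/6$. Also, $\alpha\le200\rho\epsilon^2/v$. Sum over $\alpha\in\mathcal A$ and apply Lemma B.1 to every block:

$$\frac{h|\mathcal A|}{6}\le\frac{C\rho\epsilon^2}{\operatorname{Log}^{(r)}\kappa}\sum_i\mathbb E_0N_i .$$

Since $|\mathcal A|\ge c\ln\kappa$, the theorem follows. ∎

## Appendix C. The Estimator

From here on, constants may depend on $B$. Take $h\ge1$ and $1/\epsilon\ge20$ to be integers. We aim for error $C\epsilon$ with probability $1-Ce^{-h}$, and adjust the parameters at the end.

**Normalizing the rates.** Keep each positive label from group $k$ with probability $\min_{k'}a_{k'}/a_k$, and otherwise record it as negative. The new rate is $\rho_0x_k$, where $\rho_0=\rho/B$ and $x_k\in[1,B^2]$. The numbers $u_k=1/x_k\in[B^{-2},1]$ are proportional to the utilities.

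**Normalizing the number of groups.** If $K>h/\epsilon^2$, replace the list of groups by $h/\epsilon^2$ independent uniform draws from it. If $K<3h$, repeat the whole list $\lceil3h/K\rceil$ times. Repeated entries are treated as separate groups with independent probes. Now let $K$ denote the new length, and put

$$\nu=K/h\in[3,\epsilon^{-2}],\qquad L=\ln\nu,\qquad J=\lceil\log_2\sqrt\nu\,\rceil,\qquad t_\ell=2^{-\ell}\epsilon\sqrt\nu\quad(0\le\ell\le J).$$

Then $\epsilon\le t_0\le1$, $\epsilon/2<t_J\le\epsilon$ and $J\le2L$.

Let $\bar u$ and $\varsigma$ be the mean and standard deviation of the list. For a pair $\pi=(k,k')$ with $k<k'$, put $z_\pi=u_k-u_{k'}$. Our main target is

$$V=\operatorname{avg}_\pi z_\pi^2=\frac{2K}{K-1}\,\varsigma^2 .$$

**Rounds.** Let $d$ be the largest integer $d\le r$ with $\ln^{(d)}\nu\ge1$. Put $\lambda_j=\ln^{(d+1-j)}\nu$ for $1\le j\le d$. Then

$$\lambda_d=L,\qquad \lambda_{j+1}=e^{\lambda_j}\ge2\lambda_j,\qquad 1\le\lambda_1\le e\operatorname{Log}^{(r)}\nu .$$

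**Readings.** For $m\ge1$, an *$m$-estimate* of $u_k$ uses $n=\lceil m/\rho_0\rceil$ fresh probes. If $X$ of them are positive, it returns

$$\hat u_k=\min\Big\{2,\ \frac{\rho_0(n+1)}{X+1}\Big\}.$$

A *$(t,\lambda)$-reading* of a pair is the difference of $m$-estimates of its two groups, with $m=C_\star\lambda/t^2$ for a large constant $C_\star$. It costs at most $C\lambda/(\rho t^2)$ probes.

For a fixed pair, let $I_\ell$ indicate that a $(t_\ell,L)$-reading exceeds $t_\ell$ in absolute value. Define

$$G_0=ZZ'I_0,\qquad G_\ell=ZZ'(I_\ell-I_{\ell-1})\quad(1\le\ell\le J).$$

In $G_\ell$, both $Z$ and $Z'$ are $(t_\ell,L)$-readings, and all readings involved are independent.

**Algorithm 1: Estimating the penalty in $d\le r$ rounds.**

1. *Base estimate.* In round 1, take three independent $m$-estimates of every group, with $m=C_\star L/t_0^2$. Their differences supply $Z$, $Z'$ and $I_0$ for every pair. Let $\hat V_0$ be the average of $G_0$ over all pairs. Let $\tilde u$ be the average of the first estimates.

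2. *Sweeps.* Run $4h+1$ independent sweeps in parallel. For each $\ell=1,\dots,J$, a sweep draws $M_\ell=\lceil t_\ell^2/\epsilon^2\rceil$ independent uniform pairs. Each pair starts with weight $W=1$.
   - In each round $j<d$, take a $(t_\ell,\lambda_j)$-reading. The pair *passes* if the reading has absolute value in $[t_\ell/4,5t_\ell]$.
   - If it fails, then with probability $e^{-2\lambda_j}$ keep it and multiply $W$ by $e^{2\lambda_j}$. Otherwise drop it and set $W=0$.
   - In round $d$, draw $G_\ell$ for each remaining pair.

   The sweep returns $H=\sum_\ell M_\ell^{-1}\sum_{\text{pairs at level }\ell}WG_\ell$.

3. *Budget.* Let $\Gamma=CL\lambda_1/(\rho\epsilon^2)$ be the cost bound in Lemma D.2. If its next round would take a sweep beyond $20\Gamma$ probes, the sweep stops and returns $0$.

4. *Output.* Put $\hat V=\max\{0,\hat V_0+\operatorname{median}H\}$ and return
$$\sqrt{\tfrac{K-1}{2K}\hat V}\Big/\max\{\tilde u,B^{-2}\}.$$

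## Appendix D. Deferred Proofs

**Lemma D.1.** *An $m$-estimate satisfies $|\mathbb E\hat u-u|\le Ce^{-m/9}$ and $\mathbb P(|\hat u-u|\ge y)\le2e^{-cmy^2}$ for all $y>0$.*

*Proof.* Write $x=1/u$. Before clipping at $2$, the estimate has mean $u\,(1-(1-\rho_0x)^{n+1})$ and is at most $m+1$. Clipping requires $X<\mathbb EX/2$, which has probability at most $e^{-m/8}$. The bias is therefore at most $e^{-m}+(m+1)e^{-m/8}$.

For the tail, put $\hat x=(X+1)/(\rho_0(n+1))$. Then $\hat u=1/\max\{\hat x,1/2\}$, so

$$|\hat u-u|\le2|\hat x-x|\le\frac{2|X-\mathbb EX|}{\rho_0n}+\frac2m .$$

Bernstein's inequality gives the claim for $4/m\le y\le2$. For $y>2$ the event is empty. For $y<4/m$ we have $my^2<16$, so the bound is trivial when $c$ is small. ∎

Consequently, for large $C_\star$, every $(t,\lambda)$-reading $Z$ of a pair with difference $z$ satisfies

$$\mathbb P(|Z-z|\ge yt)\le4e^{-128\lambda y^2}.\tag{6}$$

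Also, $L/t_0^2\ge L+t_0^{-2}-1\ge\ln(\nu/t_0^2)=\ln\epsilon^{-2}$. So if $C_\star\ge18$, all estimates and readings with $\lambda=L$ and $t\le t_0$ have bias at most $C\epsilon^4$.

Write $\phi_\ell=\mathbb EI_\ell$. From (6),

$$\phi_\ell\le4\nu^{-32}\ \text{ if }|z|\le t_\ell/2,\qquad 1-\phi_\ell\le4e^{-32Lz^2/t_\ell^2}\ \text{ if }|z|\ge2t_\ell.\tag{7}$$

**Lemma D.2.** *Without the budget rule, a sweep has expected cost at most $CL\lambda_1/(\rho\epsilon^2)$, and*

$$|\mathbb E\hat V_0+\mathbb EH-V|\le C\epsilon^2,\qquad \operatorname{Var}H\le C\epsilon^2(V+\epsilon^2).$$

*Proof.* For the analysis, imagine that all readings are drawn, even after a pair is dropped. Given the pair, $W$ is then a product of independent multipliers $W_j$, $j<d$. Each has mean $1$, and they are independent of $G_\ell$.

*Bias.* Put $\phi_{-1}=0$. For a fixed pair,

$$\mathbb EG_\ell=z^2(\phi_\ell-\phi_{\ell-1})+O(\epsilon^4).$$

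The sum over $0\le\ell\le J$ is $z^2\phi_J+O(\epsilon^2)$. By (7), $z^2(1-\phi_J)\le Ct_J^2\le C\epsilon^2$. Averaging over pairs proves the bias bound.

*Variance.* Fix $\ell\ge1$ and write $t=t_\ell$. For a fixed pair, (6) gives

$$\mathbb EG_\ell^2\le C(z^2+t^2)^2\,\mathbb P(I_\ell\ne I_{\ell-1}).$$

Suppose first that $t/2\le|z|\le4t$. Then $\mathbb EG_\ell^2\le Ct^2z^2$. The pair fails round $j$ with probability at most $4e^{-8\lambda_j}$, so

$$\mathbb EW^2\le\prod_{j<d}(1+4e^{-6\lambda_j})\le C.$$

Outside this range, (7) bounds $\mathbb P(I_\ell\ne I_{\ell-1})$ by $8\nu^{-32}$ when $|z|<t/2$, and by $8e^{-8Lz^2/t^2}$ when $|z|>4t$. In both cases $\mathbb EG_\ell^2\le Ct^4\nu^{-32}$. We always have $\mathbb EW^2\le\exp(2\sum_{j<d}\lambda_j)\le\nu^2$.

Since $t^2\le\nu\epsilon^2$, the cases combine to give

$$\mathbb E(WG_\ell)^2\le Ct^2\big(z^2\,\mathbf 1\{t/2\le|z|\le4t\}+\epsilon^2/\nu\big).$$

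Average over pairs, divide by $M_\ell\ge t^2/\epsilon^2$, and sum over the independent levels. Each pair satisfies the indicator at no more than four levels, and $J\le C\nu$. This proves the variance bound.

*Cost.* Any pair at scale $t$ costs at most $C\sum_j\lambda_j/(\rho t^2)\le CL/(\rho t^2)$ probes.

If $|z|\notin[t/8,6t]$, the pair passes round $j$ with probability at most $4e^{-2\lambda_j}$. It therefore reaches round $j+1$ with probability at most $5e^{-2\lambda_j}=5\lambda_{j+1}^{-2}$. Its expected cost is at most

$$\frac{C}{\rho t^2}\Big(\lambda_1+\sum_{j\ge2}\frac5{\lambda_j}\Big)\le\frac{C\lambda_1}{\rho t^2}.$$

Each pair has $|z|\in[t_\ell/8,6t_\ell]$ at no more than six levels, and $M_\ell\le4t_\ell^2/\epsilon^2$. The total expected cost is thus at most $C(J\lambda_1+6L)/(\rho\epsilon^2)$, and $J\le2L$. ∎

Repeating the base estimate $h$ times would exceed our budget. We show instead that a single copy concentrates.

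**Lemma D.3.** *With probability at least $1-4e^{-h}$,*

$$|\hat V_0-\mathbb E\hat V_0|\le C\epsilon\sqrt{V+\epsilon^2}\qquad\text{and}\qquad|\tilde u-\bar u|\le C\epsilon .$$

*Proof.* Write $t=t_0$, so that $t^2=\epsilon^2K/h$. By Lemma D.1, $\tilde u$ averages $K$ independent sub-Gaussian variables of scale $Ct$ and bias $O(\epsilon^4)$. Its error is at most $Ct\sqrt{h/K}=C\epsilon$ with probability $1-2e^{-h}$.

For a random variable $X$, put $\Psi_X(\beta)=\ln\mathbb Ee^{\beta(X-\mathbb EX)}$. We claim that, for each pair and all $|\beta|\le c/t^2$,

$$\Psi_{G_0}(\beta)\le C\beta^2t^2(z^2+\epsilon^2).\tag{8}$$

Expanding the exponential gives the following rule for such $\beta$:

$$\mathbb E|X|^p\le\eta\,p!\,(Ct^2)^p\ \text{ for all integers }p\ge2\quad\Longrightarrow\quad\Psi_X(\beta)\le C'\eta\beta^2t^4.\tag{9}$$

Write $Z=\mu+\xi$ and $Z'=\mu+\xi'$, where $\mu=\mathbb EZ$. By (6), $|\mu|\le|z|+Ct$, and $\xi,\xi'$ are independent centered sub-Gaussian variables of scale $Ct$. In particular,

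$$\mathbb E|\xi\xi'|^p\le p!\,(Ct^2)^p,\qquad \mathbb E|ZZ'|^p\le C^p(z^{2p}+p!\,t^{2p}).$$

If $|z|\le2t$, apply (9) to $G_0$ with $\eta=\phi_0$. By (7) and $t^2=\nu\epsilon^2$, we have $t^2\phi_0\le4(z^2+\epsilon^2)$. This gives (8).

If $|z|>2t$, decompose

$$G_0=\mu^2+\mu(\xi+\xi')+\xi\xi'-ZZ'(1-I_0).$$

The linear term has $\Psi\le C\beta^2t^2z^2$. The last two terms satisfy (9) with $\eta=1$. For the last one, this follows from (7) and $z^{2p}e^{-z^2/t^2}\le p!\,t^{2p}$. Hölder's inequality combines the three bounds and proves (8).

Now take any matching of $\lfloor K/2\rfloor$ disjoint pairs. Its values of $G_0$ are independent, and its differences satisfy $\sum z_\pi^2\le2K\varsigma^2\le KV$. By (8), the sum of its values of $G_0$ has

$$\Psi(\beta)\le C\beta^2t^2K(V+\epsilon^2).$$

The variable $\lfloor K/2\rfloor\hat V_0$ is the average of these sums over all such matchings. By Jensen's inequality, it obeys the same bound.

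Choose $\beta=\pm c\epsilon/(t^2\sqrt{V+\epsilon^2})$, which makes the bound at most $Ch$. Markov's inequality gives, with probability $1-2e^{-h}$,

$$|\hat V_0-\mathbb E\hat V_0|\le\frac{Ch}{|\beta|K}\le C\epsilon\sqrt{V+\epsilon^2}.\qquad∎$$

**Proof of the upper bound in Theorem 3.1.** We use the following fact for $x,y\ge0$:

$$|y-x|\le C\epsilon\sqrt{x+\epsilon^2}\quad\Longrightarrow\quad|\sqrt y-\sqrt x|\le C'\epsilon.\tag{10}$$

If $x\ge\epsilon^2$, divide by $\sqrt x$. Otherwise both roots are $O(\epsilon)$.

First consider the change of list. Repetition preserves the penalty. For subsampling, let $\bar u_*$ and $\varsigma_*$ be the original mean and standard deviation. The variable $(u_k-\bar u_*)^2$ lies in $[0,1]$, has mean $\varsigma_*^2$, and has variance at most $\varsigma_*^2$. By the Hoeffding and Bernstein inequalities, with probability $1-4e^{-h}$ the mean moves by at most $\epsilon$ and the variance by at most $C(\epsilon\varsigma_*+\epsilon^2)$. Both means are at least $B^{-2}$, so by (10) the penalty moves by $O(\epsilon)$.

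Condition on the new list. By Lemma D.2 and the Markov and Chebyshev inequalities, with probability at least $0.9$ a sweep stays within budget and lands within $C\epsilon\sqrt{V+\epsilon^2}$ of $\mathbb EH$. By Hoeffding's inequality, the median lands there with probability at least $1-e^{-h}$. Lemmas D.2 and D.3 then give

$$|\hat V-V|\le C\epsilon\sqrt{V+\epsilon^2}.$$

By (10) and the bound on $\tilde u$, the output has error at most $C\epsilon$ with overall probability at least $1-9e^{-h}$.

The base estimate costs $CKL/(\rho t_0^2)=ChL/(\rho\epsilon^2)$. The sweeps cost at most $20(4h+1)\Gamma$. The total is always at most

$$C\,h\rho^{-1}\epsilon^{-2}\operatorname{Log}\nu\cdot\operatorname{Log}^{(r)}\nu .$$

To reach the original target $(\epsilon,\delta)$, run the design with $h=\lceil\ln(9/\delta)\rceil$ and accuracy parameter $1/\lceil C/\epsilon\rceil$. Then $\nu\le\max\{6,C\kappa^2\}$, so $\operatorname{Log}\nu\le C\operatorname{Log}\kappa$. Since $\operatorname{Log}(Cx)\le C\operatorname{Log}x$ for $C\ge1$, the same constant works for every iterate. ∎

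**Proof of Corollary 3.4.** For the upper bound, estimate both penalties in parallel with parameters $(\epsilon/2,\delta/2)$.

For the lower bound, take $a^T$ constant. Take $a^C$ proportional to $2$ on $\lfloor K/2\rfloor$ groups and to $1$ on the others. It suffices to check that the alternatives in Theorem B.2 increase $D_{\rm REO}$ by more than $2\epsilon$, since (4) then holds as before.

If $\kappa<\kappa_0$, raise exactly the groups with the larger value of $a^C$. The treatment penalty rises by more than $2\epsilon$. The control penalty falls, because its utility ratio moves from $2$ to $2/(1+t)>1$.

If $\kappa\ge\kappa_0$, normalize the control utilities to be $1$ and $2$ before raising. Their variance is at least $2/9$. Raising a fraction $f\le4\alpha$ of the groups changes their first two moments, and hence their penalty, by $O(\alpha t)=O(\epsilon\sqrt\alpha)$. This is at most $\epsilon/4$ when $\kappa_0$ is large. By (5), $D_{\rm REO}$ rises by more than $2\epsilon$. ∎

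## Appendix E. Further Discussions

**Estimated default statistics.** If every $a_k$ is known within relative error $\epsilon$, using these estimates moves the penalty by $O(\epsilon)$. By the Chernoff and union bounds, $O(\epsilon^{-2}\ln(K/\delta)/\min_kq_k)$ rows of default logs give this accuracy. These rows displace no recommendations.

**Uniform traffic.** For comparison, we record Paninski's argument [16] in this setting. Let $K\ge16$, $w_k=1/K$, $a$ constant, $\theta_0=3\rho/2$ and $t=4\epsilon$. Compare $\theta_k\equiv\theta_0$ with $\theta_k=\theta_0(1+t\zeta_k)$ for independent uniform signs $\zeta_k$.

With probability at least $3/4$, the mean sign satisfies $|\bar\zeta|\le1/2$. In that case $\Delta_{\rm REO}=t\sqrt{1-\bar\zeta^2}/(1-t\bar\zeta)>2\epsilon$. For $n$ uniform probes and an independent copy $\zeta'$ of the signs,

$$1+\chi^2=\mathbb E\Big(1+\frac{\theta_0t^2\langle\zeta,\zeta'\rangle}{(1-\theta_0)K}\Big)^n\le\exp\big(Cn^2\rho^2\epsilon^4/K\big).$$

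A correct estimator forces $\chi^2\ge c$, so uniform traffic needs $n=\Omega(\sqrt K/(\rho\epsilon^2))$. For constant $\delta$, one targeted round needs only $O(\log^2K/(\rho\epsilon^2))$.

**Relative group utilities.** The savings concern the penalty, and they do not extend to estimating every $\Delta U_k=U_k/\operatorname{mean}(U)-1$ within $\epsilon$. Raising group $k$ alone by $7\epsilon$ changes $\Delta U_k$ by more than $2\epsilon$. As in the first case of Theorem B.2, each group then needs $\Omega(\ln(1/\delta)/(\rho\epsilon^2))$ expected probes under $\mathbb P_0$. Every design for that task therefore has cost at least linear in $K$.
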